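# Retention of Gene–Gene Interactions by Low-Rank Screening with an Under-Specified Rank

Claude

*Autonomous unpublished manuscript*

**Summary.** The sparse and low-rank screening of Hung et al. (2016) fits a rank-$r$ model to the interaction matrix and keeps the pairs with large Wald statistics. It is used with $r\le2$ even when the true rank is larger. We ask which true interactions then survive, assuming independent, standardized loci and a globally optimal fit. The answer depends on the triangles of the interaction network. The unpenalized rank-one population fit retains every interaction, for almost all effect sizes, exactly when the network is connected and either is a star or has every locus of degree at least two in a triangle. We give an exact criterion at every rank $r$ for sufficiently connected networks, and it shows that raising the rank can lose interactions. A large ridge penalty removes the obstruction. For a fixed number of loci and positive penalties $\lambda=o(n)$, the statistics of all true pairs diverge on every connected network, for almost all effect sizes, if and only if $\lambda=n^{1-o(1)}$. For a fixed network, the positive results allow up to $n^{1-\nu}$ loci, for any $\nu>0$.

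**Key words:** Gene–gene interactions; Heywood case; Low-rank approximation; Model misspecification; Stopping set; Sure screening.

## 1. Introduction

A multistage search for gene–gene interactions (G×G) can detect only the pairs that pass its first stage. Let $Y$ be a trait and $g=(g_1,\ldots,g_p)^T$ the genotypes, with

$$Y=\gamma+\xi^Tg+\sum_{j<k}\eta_{jk}g_jg_k+\varepsilon. \tag{1}$$

The first stage of sparse and low-rank (SLR) screening (Hung et al., 2016) replaces $\eta$ by a symmetric matrix of rank at most $r$ and ranks the terms by their Wald statistics. Hung et al. justify this step when the rank-$r$ model is true. In their simulations, however, $r\le2$ works for true ranks between five and seven, and $r=1$ often does better than $r=2$.

Existing theory does not say when this is safe. Sure screening results for interactions rely on marginal statistics, as in Fan and Lv (2008), or on heredity and forward selection; see Hao and Zhang (2014), Fan et al. (2016), and Yu, Bien, and Tibshirani (2019). They do not cover a joint low-rank fit. Least squares with an unobserved diagonal is classical in factor analysis (Harman and Jones, 1966), where exact rank reduction has also been studied (Shapiro, 1982; Tunçel, Vavasis, and Xu, 2022). Kubjas, Sodomaco, and Tsigaridas (2020) study low-rank approximations on which zeros are imposed. Screening raises the reverse question: where does the best approximation of a sparse matrix create zeros? We know of no earlier answer.

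The difficulty appears already at rank one, where the fitted effects are $ua_ja_k$. Take $a_1=1$, $a_j=t\eta_{1j}$ for $j>1$, and $u=1/t$. Then

$$ua_1a_j=\eta_{1j},\qquad ua_ja_k=t\,\eta_{1j}\eta_{1k}\qquad(j,k>1). \tag{2}$$

As $t\to0$, every interaction of locus 1 is fitted exactly and all others are fitted by zero. If locus 1 lies in a triangle of true interactions, a small $t$ of the right sign generically improves the fit. Otherwise $t=0$ can be optimal.

We show that, for independent loci and almost all effect sizes, this mechanism and disconnectedness are the only ways in which the population fit loses an interaction. We then determine how large the ridge penalty must be to overcome the first of them.

We use the following notation. The submatrix of $B$ with rows $I$ and columns $J$ is $B[I,J]$, and $B[I]=B[I,I]$. Setting the diagonal of $B$ to zero gives $\operatorname{off}(B)$. For symmetric matrices with zero diagonal, such as $\eta$, we put $\langle M,M'\rangle=\sum_{j<k}M_{jk}M'_{jk}$ and $\|M\|^2=\langle M,M\rangle$. Other norms are Euclidean unless marked. Positive constants $c,K$ may change from line to line.

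Section 2 describes the population fit, and Section 3 identifies the interactions it misses. Section 4 treats the Wald statistics, and Section 5 discusses limitations. All proofs are in the Appendices.

## 2. The Low-Rank Fit under Misspecification

### 2.1. *Model and Estimator*

Throughout, the $g_j$ are independent, with mean 0, variance 1, and $|g_j|\le L$ for a constant $L$. The error $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $g$. We observe $n$ independent copies, with response vector $\mathbf Y$, error vector $\boldsymbol\varepsilon$, and design matrix $X$ for model (1).

The *network* $G=(V,E)$ has the interacting pairs as its edges and their endpoints as its vertices. We assume $E\neq\emptyset$ and call loci outside $V$ *null*. "Almost all $\eta$" refers to Lebesgue measure on $\mathbb R^E$.

Following Hung et al., let $\phi=(A,u)$, where $A$ is $p\times r$ with rows $a_j^T$ and $U=\operatorname{diag}(u)$. Put $M(\phi)=\operatorname{off}(AUA^T)$. Let $\theta$ collect the intercept, the main effects, and $\phi$, and let $\beta(\theta)$ be the resulting coefficient vector. For $\lambda>0$, let $\hat\theta$ be a global minimizer of

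$$\|\mathbf Y-X\beta(\theta)\|^2+\lambda\|\theta\|^2. \tag{3}$$

Write $\hat M=M(\hat\phi)$, and let $\hat\Delta$ be the Jacobian of $\beta$ at $\hat\theta$. The screening statistic $Z_{jk}$ is $|\hat M_{jk}|$ divided by the square root of the corresponding diagonal entry of

$$\hat\sigma^2\hat\Delta(\hat\Delta^TX^TX\hat\Delta+\lambda I)^{-1}\hat\Delta^T,$$

with $0/0=0$. Here $\hat\sigma^2$ is the residual sum of squares divided by $n-d_r$, and $d_r=1+p+pr-r(r-1)/2$. SLR keeps the terms whose statistics exceed a threshold, by default the $n$ largest.

### 2.2. *Population Fits and Hubs*

The regressors in (1) are orthonormal. With $\kappa=\lambda/n$, the interaction part of the population version of (3) is therefore

$$Q_\kappa(\phi)=\|\eta-M(\phi)\|^2+\kappa\|\phi\|^2.$$

For $\kappa>0$, a *fit* is $M(\phi)$ at a minimizer of $Q_\kappa$. By (2), the set $\mathcal L_r$ of all matrices $M(\phi)$ need not be closed. For $\kappa=0$, a *fit* is thus defined as a point of the closure $\bar{\mathcal L}_r$ nearest to $\eta$. Every fit vanishes on null loci, since otherwise setting their rows and columns to zero would improve it.

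LEMMA 1. *We have $M\in\bar{\mathcal L}_r$ if and only if $M[S^c]\in\mathcal L_{r-|S|}$ for some set $S$ of at most $r$ loci. For such an $S$, any $v\in S$, and any real $t$, adding $tM_{vj}M_{vk}$ to every off-diagonal entry $(j,k)$ of $M[S^c]$ gives another point of $\bar{\mathcal L}_r$.*

We call the members of $S$ *hubs*. A hub uses one unit of rank, and its interactions are unrestricted. Hubs correspond to the divergent Heywood cases of factor analysis. The lemma is an elementary Schur complement argument; compare Tunçel et al. (2022, Lemma 2.3).

A pair $e\in E$ is *missed* if some fit has $M_e=0$. We call $G$ *$r$-sure* if, at $\kappa=0$, no pair is missed for almost all $\eta$.

## 3. Networks That Are Screened Surely

### 3.1. *Structure of the Missed Interactions*

The first result applies to every network and every rank.

THEOREM 1. *Fix $G$, $r\ge1$, and $\kappa\ge0$. The following hold for almost all $\eta$.*

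*(a) All fits agree on $E$, and the pairs that are not missed lie in at most $r$ components of $G$.*

*(b) There is a set $S\subseteq V$ with $|S|\le r$ such that the missed pairs are exactly the edges of some of the components of $G-S$. No member of $S$ is adjacent to both ends of a missed pair. If $\kappa>0$, one can take $S=\emptyset$.*

COROLLARY 1. *(a) Suppose any two edges of $G$ are linked by a sequence of edges in which consecutive edges lie in a common triangle. Then $G$ is $r$-sure for every $r$.*

*(b) Let $G$ be connected and $\kappa>0$. For every $r$ and almost all $\eta$ with $\max_e|\eta_e|>(3\kappa)^{3/4}$, no pair is missed.*

REMARK 1. *The network of simulation model M2 in Hung et al. is complete, so it is sure at every rank. The network of their model M1 has two components, so it is not 1-sure. These statements concern the networks only. Their simulations use real genotypes, which need not be independent.*

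### 3.2. *Exact Criteria*

A set $S\subseteq V$ is a *stopping set* if no triangle of $G$ has exactly one vertex in $S$. The term comes from coding theory (Di et al., 2002), with triangles in the role of parity checks. We call $S$ *expanding* if every nonempty $S'\subseteq S$ has more than $|S'|$ neighbors outside $S$.

PROPOSITION 1. *Let $S$ be an expanding stopping set of size $r$, and let $\kappa=0$. There is a nonempty open set $\mathcal O_S\subset\mathbb R^E$ on which the fit is unique, equals $\eta$ on pairs that meet $S$, and is zero on all other pairs.*

On $\mathcal O_S$, the effects joining $S$ to the other loci dominate the remaining effects. Combining this with Theorem 1 gives the main characterization.

THEOREM 2. *(a) A network is 1-sure if and only if it is connected and either is a star or has every vertex of degree at least two in a triangle.*

*(b) Suppose $G$ is $(r+1)$-connected with at least $2r+1$ vertices, or is $r$-connected with minimum degree at least $2r$. Then $G$ is $r$-sure if and only if it has no stopping set of size exactly $r$.*

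REMARK 2. *Sureness is not monotone in the rank. Given $1\le m\le R$, take disjoint cliques $S$ and $H$ of sizes $m$ and $R+2$. Join both completely to an independent set $I$ of size $R+1$. This network is $(R+1)$-connected.*

*A stopping set of size at most $R$ omits two vertices of $H$, so it avoids $H\cup I$. If it is nonempty, the triangles through $I$ force it to equal $S$, which is indeed a stopping set. Among the ranks $1,\ldots,R$, the network therefore fails to be sure exactly at $r=m$. In particular, ranks one and three can be sure while rank two is not.*

For random networks, a larger fixed rank does not move the threshold density.

COROLLARY 2. *Let each pair among $s$ loci interact independently with probability $\pi$, where $\binom{s-1}{2}\pi^3-\log s\to z\in\mathbb R$ as $s\to\infty$. For fixed $r$,*

$$P(G\text{ is }r\text{-sure})\to P\{\operatorname{Poisson}(e^{-z})<r\}.$$

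## 4. The Screening Statistic and the Size of the Penalty

We now fix $r$, $G$, and the finitely many nonzero coefficients in (1), and let $n\to\infty$. The penalty satisfies $\lambda>0$ and $\kappa_n=\lambda/n\to0$.

### 4.1. *Sure Screening with Many Loci*

THEOREM 3. *Let $p\le n^{1-\nu}$ for some $\nu>0$. Assume that either*

*(a) $G$ is $r$-sure, or*

*(b) $G$ is connected and $\lambda=n^{1-o(1)}$.*

*Then, for almost all $\eta$ and every $\zeta>0$,*

$$P\Big(\min_{e\in E}Z_e\ge n^{1/2-\zeta}\Big)\to1.$$

*The largest statistic among pairs containing a null locus is $O_p(n^{1/2-\nu/7})$. Hence, with probability tending to one, the $n$ highest-ranked terms include every true pair.*

The theorem requires neither the validity of the rank-$r$ model nor heredity.

### 4.2. *The Penalty Needed to Pass a Hub*

A penalty keeps $t$ in (2) away from zero, so some signal passes beyond a hub. The next result shows how quickly that signal decays along the network.

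THEOREM 4. *Let $p$ be fixed, let $S$ be as in Proposition 1, and let $\eta\in\mathcal O_S$. Let $jk$ be a true pair whose farther endpoint $k$ lies at finite graph distance $\ell\ge2$ from $S$. Then*

$$Z_{jk}=O_p\big(1+n^{1/2}\kappa_n^{3(\ell-1)/8}\big). \tag{4}$$

*If $r=1$ and the second term diverges, then for almost all $\eta\in\mathcal O_S$ it is the exact order of $Z_{jk}$ in probability.*

In this rank-one setting, $Z_{jk}$ therefore diverges exactly when

$$\lambda\big/n^{1-4/\{3(\ell-1)\}}\to\infty.$$

The critical penalties for $\ell=2,3,4$ are $n^{-1/3}$, $n^{1/3}$, and $n^{5/9}$. Their exponents tend to one, so the penalty in Theorem 3(b) cannot be reduced.

COROLLARY 3. *Fix $r$ and a sequence of positive penalties $\lambda=o(n)$. The following are equivalent.*

*(i) For every connected $G$, every fixed $p\ge|V|$, and almost all $\eta$, the statistics of all true pairs diverge in probability.*

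*(ii) $\log\lambda/\log n\to1$.*

REMARK 3. *The normality theorem of Hung et al. assumes $\lambda=o(n^{1/2})$. Take $r=1$, the path $1,2,\ldots,6$, and $S=\{2\}$. For every such positive penalty, (4) gives $Z_{56}=O_p(1)$ on an open set of effect sizes. Any diverging threshold then discards this true interaction with probability tending to one.*

## 5. Discussion

For independent loci, the robustness of low-rank screening depends on the shape of the network. A module held together by triangles is retained at every working rank, whatever its true rank. A dominant locus that has at least two partners and lies in no triangle can hide the rest of its module from a rank-one fit. A penalty of nearly linear order prevents this on connected networks, so screening and subsequent inference call for different penalties. No penalty lets the population fit generically retain more than $r$ separate modules.

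The results have four limitations. First, for $r\ge2$ and networks outside Theorem 2(b), we have sufficient conditions for success and for failure but no complete criterion. Second, the guarantees are pointwise in $\eta$, and a retained coefficient may be small. Third, Theorem 4 holds for fixed $p$; it does not give the position of a missed pair in the top-$n$ ranking when $p$ grows. Finally, linkage disequilibrium and local minimizers of (3) are not covered.

## Appendix A. Proofs for Sections 2 and 3.1

**Proof of Lemma 1.** Suppose $\operatorname{off}(B_m)\to M$, with $B_m$ symmetric of rank at most $r$. Pass to a subsequence on which every diagonal entry converges in $[-\infty,\infty]$, and let $S$ index the infinite limits. Then $B_m[S]$ is eventually invertible, so $|S|\le r$, and its inverse tends to zero. Its Schur complement has rank at most $r-|S|$ and converges to a matrix with off-diagonal part $M[S^c]$.

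Conversely, let $M[S^c]=\operatorname{off}(B')$ with $\operatorname{rank}B'\le r-|S|$. Put $C=M[S,S^c]$ and $H=M[S]+mI$. For large $m$, the matrix

$$\begin{pmatrix}H&C\\C^T&B'+C^TH^{-1}C\end{pmatrix}$$

has rank at most $r$, and its off-diagonal part tends to $M$.

Finally, let $t\ne0$ and $w=M[S^c,v]$. The matrix with blocks $1/t$, $w^T$, $w$, and $B'+tww^T$ has rank at most $r-|S|+1$. The last assertion follows by applying the converse with $S\setminus\{v\}$. ∎

**Proof of Theorem 1.** We use the convex function associated with a metric projection (Asplund, 1973). For $\eta\in\mathbb R^E$, let

$$F(\eta)=\|\eta\|^2-\inf Q_\kappa=\sup_\phi\big\{2\langle\eta,M(\phi)\rangle-\|M(\phi)\|^2-\kappa\|\phi\|^2\big\}.$$

The function $F$ is finite and convex, and every fit $M$ gives a subgradient $(2M_e)_{e\in E}$. Since $F$ is differentiable almost everywhere, all fits agree on $E$ for almost all $\eta$.

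On a line parallel to the $e$th axis, the points with $\partial_eF=0$ lie in the interval of minimizers of $F$ along that line. At most two of them are not interior to this interval. By Fubini's theorem, almost every $\eta$ thus has the following property: whenever a fit has $M_e=0$, the function $F$ is constant under small changes of $\eta_e$. Fix such an $\eta$, with all entries on $E$ nonzero.

Let $M_e=0$. The same $M$, with the same parameters, remains optimal when $\eta_e$ is replaced by $\eta_e+s$ for small $s\neq0$. As functions of a candidate $M'$, the two objectives differ by a constant minus $2sM'_e$. Both are minimized at $M$. Hence

$$\text{the $e$th entry has derivative zero along every smooth admissible curve through }M. \tag{A.1}$$

Admissible curves lie in $\bar{\mathcal L}_r$ if $\kappa=0$, and in the space of $\phi$ if $\kappa>0$.

Write $M[S^c]=\operatorname{off}(B')$ with $B'=AUA^T$, where $A$ has $r-|S|$ columns. Here $S$ is given by Lemma 1 if $\kappa=0$, and $S=\emptyset$ otherwise. Entries meeting $S$ are unrestricted, so they equal those of $\eta$ and are not missed.

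Let $jk$ be missed. Varying $a_j$ in (A.1) gives $Ua_k=0$, and varying $a_k$ gives $Ua_j=0$. Every edge of $G-S$ at $j$ or $k$ is therefore missed. Repeating the argument shows that the whole component is missed. For $v\in S$, applying (A.1) to the curve in Lemma 1 gives $\eta_{vj}\eta_{vk}=0$. Discarding null loci from $S$ proves (b).

To finish (a), return to the original $S$ and put $H=\eta[S^c]+\operatorname{diag}(B')$. This matrix has an orthonormal eigenbasis in which each vector is supported on one component of $G$ or on one null locus. Let $B''$ have these eigenvectors and the eigenvalues of $B'$, arranged in the same order as those of $H$. By the Hoffman–Wielandt inequality,

$$2\|\eta[S^c]-\operatorname{off}(B'')\|^2\le\|H-B''\|_F^2\le\|H-B'\|_F^2=2\|\eta[S^c]-\operatorname{off}(B')\|^2.$$

Moreover, $B''=OB'O^T$ for an orthogonal $O$, and replacing $A$ by $OA$ preserves the penalty. Thus $B''$ gives another fit. It touches at most $r-|S|$ components through $B''$ and at most $|S|$ through hubs. All fits agree on $E$, which proves (a). ∎

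**Proof of Corollary 1.** If all pairs are missed, the objective is at least $\|\eta\|^2$. Fitting one pair $e=jk$ exactly, with $|u_1|=|A_{j1}|=|A_{k1}|=|\eta_e|^{1/3}$ and all other parameters zero, gives the value $\|\eta\|^2-\eta_e^2+3\kappa|\eta_e|^{2/3}$. So in both (a) and (b), some pair is not missed.

Part (b) now follows from Theorem 1(b). For (a), let $jk$ be missed and let $jkl$ be a triangle. Then $l\notin S$, so $jl$ and $kl$ are missed. By the hypothesis all pairs are missed, a contradiction. ∎

## Appendix B. Proofs for Section 3.2

**Proof of Proposition 1.** Let $\eta^0$ be generic on the edges between $S$ and $S^c$, and zero elsewhere. Then $\eta^0\in\bar{\mathcal L}_r$. Put $C^0=\eta^0[S,S^c]$. By expansion and Hall's theorem, for each $i\notin S$ there is a matching of $S$ onto a set $J\subseteq S^c\setminus\{i\}$. By genericity, $\eta^0[S,J]$ is invertible.

*Local coordinates.* Let $B$ run through symmetric matrices of rank at most $r$ with $\operatorname{off}(B)\to\eta^0$. For each such $J$, eventually

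$$B=B[\,\cdot\,,J]\,B[S,J]^{-1}B[S,\,\cdot\,].$$

For $i\notin S\cup J$ we have $B[i,J]\to0$, and hence $B_{ii}\to0$. Every $i\notin S$ is avoided by some $J$, so $B[S^c]\to0$. The $(J,S)$ block of the same identity shows that $B[S]$ is invertible, with

$$B[S]^{-1}=B[J,S]^{-1}B[J]\,B[S,J]^{-1}\to0.$$

The off-diagonal entries are bounded, so $|B_{vv}|\to\infty$ for all $v\in S$.

Let $x=(N,C,t)$, where $N$ is an $r\times r$ symmetric matrix with zero diagonal, $C$ is $r\times(p-r)$, and $t\in\mathbb R^r$. Put $D=\operatorname{diag}(t)$ and $\Gamma=(I+DN)^{-1}D$. Define

$$\Psi(x)=\begin{pmatrix}N&C\\C^T&P\end{pmatrix},\qquad P=\operatorname{off}(C^T\Gamma C).$$

Taking $N$ and $C$ from $B$, and $t_v=1/B_{vv}$, gives $\Gamma=B[S]^{-1}$ and $\operatorname{off}(B)=\Psi(x)$. Passing to limits, every point of $\bar{\mathcal L}_r$ near $\eta^0$ equals some $\Psi(x)$, with $t$ uniformly small as the neighborhood shrinks.

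*Quadratic growth.* The map $t\mapsto\operatorname{off}(C^{0T}DC^0)$ is injective. Indeed, if its value is zero, its $(i,J)$ blocks give $DC^0=0$, and $C^0$ has rank $r$. Since $\Gamma=D+O(\|t\|^2)$, it follows that $\|P\|\ge c\|t\|$ near $(0,C^0,0)$. It also follows that the derivative of $\Psi$ is injective there.

For $\eta\in\mathbb R^E$ near $\eta^0$, put $x^*=(N^*,C^*,0)=(\eta[S],\eta[S,S^c],0)$ and $W=\eta[S^c]$. Because $S$ is a stopping set,

$$\langle W,\operatorname{off}(C^{*T}DC^*)\rangle=\sum_{v\in S}t_v\sum_{j<k,\ j,k\notin S}\eta_{jk}\eta_{vj}\eta_{vk}=0.$$

Therefore $|\langle W,P\rangle|\le K\|W\|\|x-x^*\|^2$. We also have

$$\|\eta-\Psi(x)\|^2-\|W\|^2=\|N-N^*\|^2+\|C-C^*\|^2+\|P\|^2-2\langle W,P\rangle.$$

For sufficiently small $\|W\|$, this yields

$$c\|x-x^*\|^2\le\|\eta-\Psi(x)\|^2-\|W\|^2\le K\|x-x^*\|^2 \tag{B.1}$$

on a fixed neighborhood of $(0,C^0,0)$. Every fit lies within $2\|\eta-\eta^0\|$ of $\eta^0$. On a small open ball $\mathcal O_S$ about $\eta^0$, the unique fit is thus $\Psi(x^*)$. ∎

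**Proof of Theorem 2.** Let $G$ be $r$-connected. Suppose a pair is missed at an $\eta$ covered by Theorem 1, and let $S$ be the set of non-null hubs in its proof.

If $|S|<r$, then $G-S$ is connected, so all its edges are missed and the loss is at least $\|\eta[S^c]\|^2$. Making an endpoint of a missed pair an additional hub, and fitting zero away from the hubs, gives a smaller loss. Hence $|S|=r$. Then $M[S^c]=0$, and Theorem 1(b) shows that $S$ is a stopping set. This proves sufficiency in (b).

For necessity in (b), Proposition 1 reduces the claim to showing that every $r$-set $S$ is expanding and that $G-S$ has an edge.

- If the minimum degree is at least $2r$, each member of $S$ has at least $r+1$ neighbors outside $S$, and every other vertex has at least one.
- If $G$ is $(r+1)$-connected with $|V|\ge2r+1$, then $G-S$ is connected with at least $r+1$ vertices. Let $J$ be the set of neighbors outside $S$ of a nonempty $S'\subseteq S$. Either $J=V\setminus S$, or $J\cup(S\setminus S')$ is a separator and so has at least $r+1$ elements. In both cases $|J|>|S'|$.

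For (a), a disconnected network is not 1-sure by Theorem 1(a), and a star is fitted exactly by Lemma 1. Let $G$ be connected and not a star. A vertex $v$ of degree at least two that lies in no triangle is an expanding stopping set, and $G-v$ has an edge. Such a vertex therefore prevents 1-sureness.

Conversely, suppose there is no such vertex. By the first part of the proof, a missed pair forces the fit to consist of the interactions of one hub $v$ that lies in no triangle. Then $v$ has degree one. Its neighbor has degree at least two and is a strictly better hub, a contradiction. ∎

**Proof of Corollary 2.** With probability tending to one, $G$ is $(r+1)$-connected, because $s\pi/\log s\to\infty$. The number of vertices in no triangle converges in law to $\operatorname{Poisson}(e^{-z})$ (Spencer, 1990; Alon and Spencer, 2016, Section 8.3). Any set of such vertices is a stopping set.

Each component of the subgraph induced by a stopping set is itself a stopping set. By Theorem 2(b), it remains to exclude connected stopping sets of size $2\le m\le r$.

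A given $m$-set is connected with probability $O(\pi^{m-1})$. This event is independent of the triangles having exactly one vertex in the set. Their expected number is $\mu=m\log s+O(1)$, and the expected number of pairs of them sharing an edge is $\Lambda=O(s^3\pi^5)=o(1)$. Janson's inequality bounds the probability that none is present by $e^{-\mu+\Lambda}=O(s^{-m})$. The expected number of connected stopping sets of size $m$ is therefore $O(\pi^{m-1})\to0$. ∎

## Appendix C. Proofs for Section 4

Put $\delta_n=(p\log p/n)^{1/3}$ and $r_0=2r+|V|$. Let $\mathcal C$ be the cone of coefficient vectors whose interaction part $M$ satisfies $\operatorname{rank}M[I,I^c]\le r_0$ for all $I$. It contains every $\hat\Delta h$ and every $\beta(\theta)-\beta_0$, where $\beta_0$ is the true coefficient vector.

LEMMA 2. *If $p\le n^{1-\nu}$, then $\|n^{-1}\sum_ig_{(i)}g_{(i)}^T\|_{\rm op}=O_p(1)$, where $g_{(i)}$ is the genotype vector of subject $i$. Uniformly over $b\in\mathcal C$,*

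$$n^{-1}|\boldsymbol\varepsilon^TXb|\le O_p(\delta_n)\|b\|,\qquad n^{-1}\|Xb\|^2\ge\{1-O_p(\delta_n)\}\|b\|^2.$$

*Proof.* We use two bounds for symmetric $p\times p$ matrices (Tropp, 2015, Theorems 5.1.1 and 4.1.1).

- For independent $0\preceq H_i\preceq RI$, we have $\mathbb E\|\sum H_i\|_{\rm op}\le2\|\sum\mathbb EH_i\|_{\rm op}+R\log p$.
- For fixed $H_i$ and independent standard normal or Rademacher $w_i$, we have $\mathbb E\|\sum w_iH_i\|_{\rm op}\le\{2\log(2p)\|\sum H_i^2\|_{\rm op}\}^{1/2}$.

Take $H_i=g_{(i)}g_{(i)}^T$ and $R=L^2p$. This gives the first claim, and it shows that $\Omega=n^{-1}\sum w_iH_i$ satisfies $\mathbb E\|\Omega\|_{\rm op}\le K\delta_n^{3/2}$. Averaging over a uniformly random subset $I$ of the loci,

$$|\langle\operatorname{off}(\Omega),M\rangle|=2\Big|\mathbb E_I\sum_{j\in I,\,k\notin I}\Omega_{jk}M_{jk}\Big|\le2\sqrt{r_0}\,\|\Omega\|_{\rm op}\|M\|.$$

The intercept and main effects contribute at most $\{(p+1)/n\}^{1/2}$ in expectation. Hence

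$$\mathbb E\sup_{b\in\mathcal C,\ \|b\|=1}n^{-1}|w^TXb|\le K\delta_n^{3/2},$$

which gives the second claim.

For the third, let $\|b\|=1$ and $y_i=(Xb)_i$. Then $\mathbb Ey_i^2=1$, and $\mathbb Ey_i^4\le K$ by the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). The function $f(y)=\min(y^2,1/\delta_n)$ is $2\delta_n^{-1/2}$-Lipschitz, and $\mathbb Ef(y_i)\ge1-K\delta_n$. Symmetrization, contraction, and the last display bound the expected supremum of $|n^{-1}\sum f(y_i)-\mathbb Ef(y_1)|$ over unit vectors in $\mathcal C$ by $K\delta_n$. Since $y^2\ge f(y)$, the claim follows. ∎

**Proof of Theorem 3.** Compare $\hat\theta$ in (3) with a minimizer $\theta^\circ$ of $\|\beta(\theta)-\beta_0\|^2+\kappa_n\|\theta\|^2$. The vector $\beta(\theta^\circ)-\beta_0$ is bounded and has fixed finite support. After subtracting $\|\boldsymbol\varepsilon\|^2$ and dividing by $n$, the value of (3) at $\theta^\circ$ is therefore the population minimum plus $O_p(n^{-1/2})$.

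Lemma 2 now gives $\|\beta(\hat\theta)\|=O_p(1)$ and shows that $\hat\theta$ attains the population minimum to within $O_p(\delta_n)$. The main-effect and interaction parts separate, so

$$Q_{\kappa_n}(\hat\phi)-\min Q_{\kappa_n}=O_p(\delta_n). \tag{C.1}$$

The same comparison gives $\sigma^2-o_p(1)\le\hat\sigma^2\le\sigma^2+\|\beta_0\|^2+o_p(1)$.

By the Cauchy–Schwarz inequality,

$$\hat\sigma^2Z_{jk}^2=\min\big\{\|X\hat\Delta h\|^2+\lambda\|h\|^2:\ (\hat\Delta h)_{jk}=\hat M_{jk}\big\}. \tag{C.2}$$

Put $\rho_k^2=\sum_l\hat M_{kl}^2+\kappa_n\|\hat a_k\|^2$. Uniformly over pairs,

$$\{1-o_p(1)\}\,n\hat M_{jk}^2\le\hat\sigma^2Z_{jk}^2\le O_p(n)\,\rho_k^2. \tag{C.3}$$

The lower bound follows from Lemma 2. For the upper bound, take the direction $h$ that rescales $\hat a_k$. Then $\hat\Delta h$ is the $k$th row and column of $\hat M$, and $|g_k|\le L$ together with the first claim of Lemma 2 bounds $\|X\hat\Delta h\|^2$.

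For a null locus $k$, setting $\hat a_k=0$ lowers $Q_{\kappa_n}$ by exactly $\rho_k^2$. By (C.1) and (C.3), the statistics of pairs containing a null locus are thus uniformly $O_p\{(n\delta_n)^{1/2}\}=O_p(n^{1/2-\nu/7})$. Deleting all null rows of $\hat A$ preserves (C.1), so we may restrict $\phi$ to $V$ when bounding $\hat M_e$ below.

In case (a), $\min Q_{\kappa_n}\to\inf Q_0$. By (C.1) and compactness, $\hat M[V]$ approaches the set of unpenalized fits in probability. Hence $\min_{e\in E}|\hat M_e|$ converges to a positive limit.

In case (b), define for $\kappa>0$

$$\omega(\kappa)=\min_\phi\Big\{Q_\kappa(\phi)-\min Q_\kappa+\min_{e\in E}|M_e(\phi)|\Big\}.$$

The minimum is attained, and it is positive exactly when no pair is missed at $\kappa$. By Corollary 1(b) and Fubini's theorem, for almost all $\eta$ it is positive for almost all small $\kappa$.

The function $\omega$ is semialgebraic, so it is positive for all small $\kappa$. A semialgebraic function on a half-line is eventually bounded by a power (Bochnak, Coste, and Roy, 1998, Section 2.6). Applying this to $y\mapsto1/\omega(1/y)$ gives $\omega(\kappa)\ge\kappa^a$ for some $a>0$ and all small $\kappa$. By (C.1),

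$$\min_{e\in E}|\hat M_e|\ge\kappa_n^a-O_p(\delta_n).$$

Here $\kappa_n^a=n^{-o(1)}$, while $\delta_n$ decays polynomially.

In both cases, (C.3) gives the stated lower bound. With probability tending to one, only main effects and pairs within $V$ can rank as high as a true pair. There are $p+\binom{|V|}2<n$ such terms for large $n$. ∎

**Proof of Theorem 4.** Put $\tau=\kappa_n^{3/8}$. For fixed $p$, we have $X^TX/n=I+O_p(n^{-1/2})$ and $X^T\boldsymbol\varepsilon/n=O_p(n^{-1/2})$. Holding the fitted intercept and main effects fixed, $\hat\phi$ therefore minimizes $Q_{\kappa_n}(\phi)+R_n\{M(\phi)\}$, where $R_n$ is a quadratic polynomial with coefficients $O_p(n^{-1/2})$.

By (C.1) and Proposition 1, $\hat M\to\Psi(x^*)$ in probability. Thus $\hat M=\Psi(\hat x)$, with $\hat x=(\hat N,\hat C,\hat t)$ in the range of (B.1), with probability tending to one.

*Rate.* Compare $\hat x$ with $(N^*,C^*,\tau\mathbf 1)$. The latter comes from a rank-$r$ matrix of operator norm $O(1/\tau)$. In its spectral decomposition, take each $|u_i|$ and the norm of the $i$th column of $A$ to be the cube root of the $i$th absolute eigenvalue. The resulting penalty is $O(\kappa_n\tau^{-2/3})=O(\tau^2)$. By (B.1),

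$$c\|\hat x-x^*\|^2+\kappa_n\|\hat\phi\|^2\le K\tau^2+O_p(n^{-1/2})(\|\hat x-x^*\|+\tau),$$

and so

$$\|\hat x-x^*\|^2+\kappa_n\|\hat\phi\|^2=O_p(\tau^2+n^{-1}). \tag{C.4}$$

*Upper bound.* Stationarity under rescaling of $\hat a_i$ gives

$$\rho_i^2=\sum_l\eta_{il}\hat M_{il}+O_p(n^{-1/2})\rho_i.$$

If $i$ is at distance at least two from $S$, each neighbor $l$ lies outside $S$. The form of $\Psi$ then gives $|\hat M_{il}|\le K\|\hat t\|\rho_i\rho_l$. Hence

$$\rho_i\le K\|\hat t\|\max_{l:\,il\in E}\rho_l+O_p(n^{-1/2}).$$

All $\rho_l$ are $O_p(1)$, and $\|\hat t\|=O_p(\tau+n^{-1/2})$. By induction on $d$, every locus at distance at least $d$ from $S$ has $\rho_i=O_p(\tau^{d-1}+n^{-1/2})$. Together with (C.3), this proves (4).

*Lower bound.* Let $r=1$ and $S=\{v\}$, and suppose $n^{1/2}\tau^{\ell-1}\to\infty$. Then (C.4) gives $\hat t=O_p(\tau)$ and

$$|1/\hat t|=|\hat u\hat a_v^2|\le\|\hat\phi\|^3=O_p(1/\tau).$$

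So $\hat t$ has exact order $\tau$.

For $i\ne v$, put $y_i=\hat M_{vi}$, so that $\hat M_{il}=\hat t\,y_iy_l$. Stationarity in $a_i$ reads

$$\Big(1+\hat t^{\,2}\sum_{l\ne i,v}y_l^2+\kappa_n\hat a_v^2\hat t^{\,2}\Big)y_i=\eta_{vi}+\hat t\sum_{l\ne v}\eta_{il}y_l+O_p(n^{-1/2}).$$

The factor in parentheses tends to one by (C.4). Solving by a Neumann series shows that, for $i$ at distance $d$ from $v$,

$$y_i=\hat t^{\,d-1}\{(\eta^d)_{vi}+o_p(1)\}+O_p(n^{-1/2}).$$

The entry $(\eta^d)_{vi}$ is a sum over shortest paths and is nonzero for almost all $\eta$. Thus $|\hat t|$, $|y_j|$, and $|y_k|$ all have order at least $\tau^{\ell-1}$.

A direction $h$ that is feasible in (C.2) induces derivatives $(\dot y,\dot t)$ with

$$\dot t/\hat t+\dot y_j/y_j+\dot y_k/y_k=1.$$

Hence $\|(\dot y,\dot t)\|\ge\frac13\min(|\hat t|,|y_j|,|y_k|)$. The derivative of $\Psi$ is injective at $x^*$, so $\|\hat\Delta h\|\ge c\|(\dot y,\dot t)\|$ with probability tending to one. By (C.2), $Z_{jk}$ has order at least $n^{1/2}\tau^{\ell-1}$. ∎

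**Proof of Corollary 3.** Theorem 3(b) shows that (ii) implies (i). If (ii) fails, then $\kappa_n\le n^{-\zeta}$ along a subsequence, for some $\zeta>0$. On the path $1,\ldots,2r+\ell$, the set $S=\{2,4,\ldots,2r\}$ is an expanding stopping set. Choose $\ell\ge2$ with $3\zeta(\ell-1)/8\ge1/2$. By (4), for every $\eta\in\mathcal O_S$ the statistic of the last edge is $O_p(1)$ along that subsequence. Hence (i) fails. ∎
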